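# Exact Pricing on Minor-Closed Classes of Graphs and Hereditary Classes of Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with unlimited supply sets a price for each product. Every consumer wants one bundle of products and buys it if it fits her budget. Maximizing revenue is the *single-minded pricing* (SMP) problem, or *graph vertex pricing* (GVP) when all bundles are pairs. We ask which patterns of demand allow the optimal prices to be computed exactly.

On a class of graphs closed under minors, or only under topological minors, we show that GVP is polynomial if the class excludes some path with doubled edges as a minor, and NP-hard otherwise. In particular, GVP is polynomial on trees with one consumer per edge, and NP-hard on paths with at most two consumers per edge.

For SMP we allow any number of consumers per bundle, and consider classes of hypergraphs closed under removing bundles and products. Assuming the Exponential Time Hypothesis (ETH), SMP is polynomial on such a class if and only if the minimal linear dependencies among its bundles have bounded size.

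One algorithm gives both positive results. On graphs of treewidth at most $w$ with no path of $L$ edges, the exponent of its running time is $O(wL)$. Under ETH this is optimal for large $L$ and $2\le w\le L$.

## 1 Introduction

A seller offers a set $V$ of products, in unlimited supply, to a set $E$ of consumers. Consumer $e$ wants a nonempty bundle $S_e\subseteq V$ and has a budget $B_e$. The seller looks for prices $p:V\to\mathbb R_{\ge0}$ that maximize
$$\sum_{e\in E:\ p(S_e)\le B_e}p(S_e),\qquad\text{where } p(S)=\sum_{v\in S}p(v).$$
This is the *single-minded pricing* (SMP) problem. When all bundles are pairs, the consumers are the edges of a graph, and we get *graph vertex pricing* (GVP).

Guruswami et al. [GHK+05] introduced these problems and proved them APX-hard. For GVP, Balcan and Blum [BB07] gave a 4-approximation, which Lee [Lee15] showed to be optimal under the Unique Games Conjecture. Chalermsook, Kintali, Lipton and Nanongkai [CKLN13] studied the influence of the graph. They gave an FPTAS for bounded treewidth, also for hypergraphs, and a PTAS for graphs with an excluded minor. They also proved strong NP-hardness on planar graphs. Their polynomial-time exact algorithm covers graphs of degree at most two, and they conjectured that trees are already NP-hard.

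Other results on exact solutions concern isolated cases. SMP is polynomial for a constant number of products (see [HK05]), and when the bundles are paths from the root of a tree [GHK+05]. It is weakly NP-hard for laminar bundles [BK06]. In this paper we ask what property of the demand separates the easy cases from the hard ones.

### 1.1 Our Results

**Graphs:** The *double path* $D_t$ is a path with $t$ edges, each replaced by two parallel edges. On a class closed under topological minors, GVP is polynomial if some $D_t$ is a minor of no member, and NP-hard otherwise (Theorem 4.1). The polynomial cases include graphs of bounded treedepth and simple graphs with a bounded feedback vertex set. The hard cases include simple graphs of pathwidth two and degree at most three.

This settles both readings of the conjecture of [CKLN13]. With one consumer per tree edge, it is false unless P = NP. If two consumers may want the same pair, it is true even for paths.

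Double paths have appeared as obstructions before. Ding [Din96] proved that a minor-closed class has polynomially many paths exactly when it omits a double path. Bougeret, Jansen and Sau [BJS20] met the same condition in kernelization. We use Ding's phenomenon, and include a short proof that gives an exponent polynomial in $t$.

**Hypergraphs:** A class of hypergraphs is *hereditary* if it is closed under deleting a bundle and under removing a product from all bundles. Let $\kappa$ be the supremum of the sizes of minimal linearly dependent families of bundles in its members. With any number of consumers per bundle, SMP is polynomial on a hereditary class if $\kappa$ is finite. Under ETH, it is not polynomial otherwise (Theorem 5.1).

This contains the two polynomial cases of SMP mentioned above. It also extends the rooted case of [GHK+05] to any fixed number of roots (Corollary 5.6).

**The algorithm and its exponent:** Both positive results use one dynamic program over a branch decomposition of the bundle vectors and the unit vectors. Cunningham and Geelen [CG07] used such decompositions to solve integer programs in pseudopolynomial time. We bound the number of states by a power of the number of circuits, independently of the budgets (Theorem 3.1).

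For graphs of treewidth at most $w$ with no path of $L$ edges, the exponent is $O(wL)$. Under ETH, $\Omega(wL)$ is necessary for large $L$ and $2\le w\le L$, even on simple graphs (Theorem 6.1). So under ETH the optimal exponent in terms of $L$ alone is $\Theta(L^2)$.

**Organization:** Section 3 gives the algorithm. Sections 4 and 5 prove the two classifications. Section 6 proves the lower bound on the exponent.

## 2 Preliminaries

**Instances:** Consumers are listed one by one, without weights. Budgets are nonnegative rationals written in binary, and $|I|$ is the input length. Graphs have no loops, and may have parallel edges unless called simple. We discard products that nobody wants.

**Circuits and width:** Let $U=V\cup E$ and $N=|U|$. For a consumer $e$, let $a_e\in\mathbb Q^V$ be the indicator vector of $S_e$. For a product $v$, let $a_v$ be its unit vector, and put $B_v=0$. A *circuit* is a minimal subset of $U$ whose vectors are linearly dependent. For $X\subseteq U$, define
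$$\Gamma(X)=\operatorname{span}(X)\cap\operatorname{span}(U\setminus X).$$
A *decomposition* is a rooted binary tree with leaf set $U$. We identify each node with the set $X$ of leaves below it. The *width* is the largest value of $\dim\Gamma(X)$ at a node.

The following fact is standard.

**Lemma 2.1.** There are an optimal price vector $p^*$ and a basis $T\subseteq U$ of $\mathbb Q^V$ such that $p^*\cdot a_x=B_x$ for all $x\in T$.

*Proof.* Let $F$ be the set of buyers in an optimal solution. Maximize $\sum_{e\in F}p\cdot a_e$ subject to $p\ge0$ and $p\cdot a_e\le B_e$ for $e\in F$. An optimal vertex of this LP earns at least the optimal revenue, and it has $|V|$ independent tight constraints. ∎

**Gadgets:** A *gadget* is a GVP instance with two terminal vertices. Its *relation* is the set of terminal prices that extend to an optimal solution of the gadget. If gadgets are glued at their terminals, the optimum equals the sum of their optima exactly when some terminal prices satisfy all the relations. A single edge $uv$ of budget $B>0$ has the relation $p(u)+p(v)=B$. The *loss* of a pricing is the sum of the budgets minus the revenue.

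## 3 An exact algorithm for instances with few circuits

**Theorem 3.1.** Given an SMP instance, the list of its $\gamma$ circuits, and a decomposition of width $w$, we can find optimal prices in time $(\gamma N)^{3w}\operatorname{poly}(|I|)$.

The state of the dynamic program at a node $X$ is a linear functional on $\Gamma(X)$. We first show that few states are needed. Fix $p^*$ and $T$ as in Lemma 2.1.

**Lemma 3.2.** For each node $X$ we can list at most $(\gamma N)^w$ functionals on $\Gamma(X)$, one of which is the restriction of $p^*$.

*Proof.* Put $Y=U\setminus X$. For a circuit $C$ and $y\in C$, write $a_y=\sum_{x\in C\setminus\{y\}}c_xa_x$. Let $Z$ be whichever of $X,Y$ does not contain $y$, and define
$$v(C,y)=\sum_{x\in C\cap Z}c_xa_x,\qquad \beta(C,y)=\sum_{x\in C\cap Z}c_xB_x.$$
The dependency shows that $v(C,y)\in\Gamma(X)$. For every choice of pairs $(C,y)$ whose vectors form a basis of $\Gamma(X)$, list the functional that sends each chosen $v(C,y)$ to $\beta(C,y)$.

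Call a pair *good* if $y\notin T$ and $C$ is the unique circuit in $T\cup\{y\}$. A good pair satisfies $p^*\cdot v(C,y)=\beta(C,y)$. So it suffices to show that the vectors of good pairs span $\Gamma(X)$.

Let $\pi_X,\pi_Y$ be the projections of the direct sum $\mathbb Q^V=\operatorname{span}(T\cap X)\oplus\operatorname{span}(T\cap Y)$, and let $v\in\Gamma(X)$. Since $v\in\operatorname{span}(Y)$, the vector $\pi_Xv$ is a combination of the vectors $\pi_Xa_y$ with $y\in Y\setminus T$. Each of these is the vector of a good pair. The symmetric argument applies to $\pi_Yv$, and $v=\pi_Xv+\pi_Yv$. ∎

*Proof of Theorem 3.1.* For a consumer $e$, let $g_e(t)=t$ if $t\le B_e$, and $0$ otherwise. For a product $v$, let $g_v(t)=0$ if $t\ge0$, and $-\infty$ otherwise. We must maximize $\sum_{x\in U}g_x(p\cdot a_x)$.

We compute an entry $R[X,\varphi]$ for each node and each listed functional. At a leaf, $\Gamma(\{x\})=\operatorname{span}(a_x)$, because every product is wanted. We set $R[\{x\},\varphi]=g_x(\varphi(a_x))$. If $X$ has children $X_1,X_2$, we set
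$$R[X,\varphi]=\max\big(R[X_1,\varphi_1]+R[X_2,\varphi_2]\big).$$
The maximum is over listed $\varphi_1,\varphi_2$ such that $\varphi,\varphi_1,\varphi_2$ are restrictions of one functional $q$ on $\mathbb Q^V$. Gaussian elimination tests this condition. The restrictions of $p^*$ pass all the tests, so the root entry is at least the optimum.

Conversely, we show by induction that every finite entry equals $\sum_{x\in X}g_x(\psi(a_x))$ for some functional $\psi$ on $\operatorname{span}(X)$ that extends $\varphi$. Let $\psi_1,\psi_2$ be the functionals for the children. We have
$$\operatorname{span}(X_1)\cap\operatorname{span}(X_2)\subseteq\Gamma(X_1)\cap\Gamma(X_2),$$
and on this space both agree with $q$. Hence they have a common extension $\psi$ to $\operatorname{span}(X)$.

Write $v\in\Gamma(X)$ as $v_1+v_2$ with $v_i\in\operatorname{span}(X_i)$. Then $v_1=v-v_2$ lies in $\Gamma(X_1)$, and likewise $v_2\in\Gamma(X_2)$. Thus $\psi(v)=q(v_1)+q(v_2)=\varphi(v)$, as required.

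At the root, $\psi$ is an optimal price vector, and we read it from the leaves after backtracking. Each node needs at most $(\gamma N)^{3w}$ tests, on numbers of polynomial length. ∎

## 4 Graphs and double paths

**Theorem 4.1.** Let $\mathcal G$ be a class of graphs closed under topological minors, or a class of simple graphs closed under simple topological minors. If some $D_t$ is a minor of no member of $\mathcal G$, then GVP on $\mathcal G$ is solvable in polynomial time, with exponent $O(t^5)$. Otherwise it is NP-hard.

### 4.1 Hardness

Take a path with $4k+7$ edges and double its edges numbered $5,7,\dots,4k+3$. We call this graph the *digon chain*. Subdividing one edge of each parallel pair gives the *triangle chain*.

The digon chain is a subgraph of $D_{4k+7}$ of maximum degree three. So every graph with a $D_{4k+7}$ minor contains a subdivision of it. In a simple graph, this subdivision is also a subdivision of the triangle chain. It therefore suffices to prove the following.

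**Lemma 4.2.** GVP is NP-hard on digon chains and on triangle chains.

*Proof.* As in [BK06], we reduce from Partition: given positive integers $s_1,\dots,s_k$, is some sum $\sum_i\pm s_i$ zero? Let $M=100\sum_i s_i$. For $\ell$ and $h$ within $M/100$ of $M$ and $9M$ respectively, we define a gadget called a *switch*, with terminals $u,v$.

*Digon switch.* Use two parallel edges with budgets $h-\ell$ and $2(h-\ell)$, as in the planar reduction of [CKLN13]. The relation is $p(u)+p(v)\in\{h-\ell,\,2(h-\ell)\}$. Put $\alpha=h-2\ell$ and $\tau=-1$.

*Triangle switch.* Put $\alpha=2M$ and $\tau=1$, and let $z$ be the third vertex. Give $uv$ and $uz$ the budget $K=\alpha+\ell$, and give $zv$ the budget $h+\ell>3K$. If all three buy, then $zv$ pays at most $2K$, and the loss exceeds $K$. So the least loss is $K$. It occurs exactly when $zv$ and one other edge pay their full budgets.

In both cases the relation consists of pairs of nonnegative prices of the forms
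$$(p(u),p(v))=(\alpha+x,\ \ell-x)\qquad\text{and}\qquad(p(u),p(v))=(\alpha+x,\ h+\tau x).\tag{1}$$
It contains both pairs whenever $|x|\le M/2$.

For each $i$, take a switch $(u_i,v_i)$ with $\ell_i=M+s_i$ and $h_i=9M+\tau s_i$, and a switch $(u_i',v_i')$ with $\ell=M$ and $h=9M$. Write $\alpha_i$ and $\alpha'$ for their values of $\alpha$. Add edges $v_iv_i'$ of budget $\ell_i+h_i$, and edges $u_i'u_{i+1}$ of budget $\alpha'+\alpha_{i+1}$.

A path with budgets $1,2,1,\beta$ has no loss only at the prices $0,1,1,0,\beta$. Attach two such paths to force $p(u_1)=\alpha_1$ and $p(u_k')=\alpha'$. The resulting graph is the required chain.

Let $\Sigma_i=\{\pm s_1\pm\dots\pm s_i\}$ and $\Sigma_0=\{0\}$, so that $\Sigma_i=-\Sigma_i$. We propagate the relations along the chain. Suppose the possible prices of $u_i$ form the set $\alpha_i+\Sigma_{i-1}$. By (1), those of $v_i$ form
$$(\ell_i+\Sigma_{i-1})\cup(h_i+\Sigma_{i-1}).$$
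The edge $v_iv_i'$ maps this set to itself. By (1) again, the possible prices of $u_i'$ form $\alpha'+\Sigma_i$, together with some values above $14M$ in the digon case. The next edge has budget at most $14M$, so it excludes these extra values. For $i<k$, the possible prices of $u_{i+1}$ therefore form $\alpha_{i+1}+\Sigma_i$.

Thus all the relations can be satisfied if and only if $0\in\Sigma_k$. ∎

### 4.2 Algorithm

**Lemma 4.3.** For fixed $w$, GVP on graphs of treewidth at most $w$ is solvable in time $(\rho N)^{O(w)}\operatorname{poly}(|I|)$, where $\rho$ is the number of paths in the graph.

*Proof.* Draw each product as a loop at its vertex. A circuit then forms a connected graph of minimum degree at least two, with at most one more edge than vertices. Such a graph is a cycle, a theta graph, or two cycles joined by a possibly trivial path. In each case it is a path plus at most two elements. So we can list the $O(\rho N^2)$ circuits by listing the paths.

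Compute a tree decomposition [Bod96]. Attach each element of $U$ as a leaf to a bag that contains its support. Make the tree binary by copying bags and removing unneeded nodes. At each node $X$, the vectors of $\Gamma(X)$ are supported in one bag, so the width is at most $w+1$. Now apply Theorem 3.1. ∎

Birmelé, Bondy and Reed [BBR07] proved that a graph without the prism $C_r\,\square\,K_2$ as a minor has treewidth $O(r^2)$. Contracting the rungs of a ladder with $t+1$ rungs gives $D_t$. Hence graphs with no $D_t$ minor have treewidth $O(t^2)$. Theorem 4.1 now follows from Lemma 4.3 and this quantitative form of Ding's bound.

**Lemma 4.4.** A graph with no $D_t$ minor has $N^{O(t^3)}$ paths.

*Proof.* Assume $t\ge2$, and view the paths between two fixed vertices as sets of edges. By the Sauer–Shelah lemma, it suffices to show that they shatter no set of $4t^3+1$ edges.

Suppose they do. Let $P$ be a path containing all these edges, and number them along $P$. Let $Q$ be a path containing exactly the odd-numbered ones. Deleting the even-numbered ones splits $P$ into $2t^3+1$ pieces, and $Q$ visits every piece.

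An *ear* is a subpath of $Q$ with both ends on $P$ and no edge or inner vertex on $P$. The path $Q$ can change pieces only along an ear, so it has at least $2t^3$ ears. Taking every second one gives $t^3$ vertex-disjoint ears, each spanning an interval of $P$.

If $t$ of these intervals are pairwise disjoint, we have a $D_t$ minor. Otherwise some $t-1$ edges of $P$ meet all the intervals, so one edge lies in more than $t^2$ of them. By the Erdős–Szekeres theorem, $t+1$ of these have their right ends in the same order as their left ends, or in the reverse order. Their ears are the rungs of a subdivided ladder, which again gives a $D_t$ minor. ∎

Combined with [CKLN13, GHK+05] and the grid-minor theorem, Theorem 4.1 divides the minor-closed classes of graphs, with parallel edges allowed, into four groups.

| The class | Complexity of GVP |
|---|---|
| omits a double path | polynomial |
| contains all double paths, omits a planar graph | NP-hard, with an FPTAS |
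| contains all planar graphs, omits some graph | strongly NP-hard, with a PTAS |
| contains all graphs | APX-hard |

## 5 Hereditary classes of hypergraphs

Let $A$ be the incidence matrix of a hypergraph, with bundles as rows and products as columns. Let $\kappa(A)$ be the largest size of a minimally dependent set of rows, over $\mathbb Q$, in a submatrix of $A$. For a class $\mathcal H$, let $\kappa(\mathcal H)$ be the supremum over its members. An instance is *on $\mathcal H$* if its distinct bundles form a member of $\mathcal H$.

**Theorem 5.1.** Let $\mathcal H$ be a hereditary class. If $\kappa(\mathcal H)$ is finite, optimal prices for SMP on $\mathcal H$ can be computed in polynomial time. If it is infinite, they cannot, unless ETH fails.

### 5.1 Hardness

Call an $r\times(r-1)$ zero-one matrix *critical* if its rows are minimally dependent. Its left kernel is spanned by a vector $\lambda$ of signed minors, whose entries are integers with $1\le|\lambda_j|\le r!$. Its column space is $\lambda^\perp$, and Cramer's rule gives $\|p\|_\infty\le r!\,\|Ap\|_\infty$.

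**Lemma 5.2.** If $\kappa(\mathcal H)$ is infinite, then for every $k\ge1$ some member of $\mathcal H$ has a critical matrix with $2k<r\le4k+1$ rows.

*Proof.* Any $r$ minimally dependent rows give a critical matrix when we keep $r-1$ independent columns. Delete one further column. The left kernel now has dimension two and contains a vector with no zero entry.

Choose a nonzero kernel vector with a zero entry, and a second one that vanishes at a coordinate where the first does not. Both have minimal support, since the kernel vectors vanishing at a given coordinate form a line. They are a basis of the kernel, so their supports cover all $r$ rows. One support therefore has size between $r/2$ and $r-1$. Start with a large $r$ and repeat this step until $r\le4k+1$. ∎

**Claim 5.3.** Let $k$ be large and $K=2^{k^2}$. Suppose we are given a critical matrix $A$ with $2k<r\le4k+1$ rows, and integers $s_i(h)$ of $O(k^3)$ bits for $1\le i\le k$ and $1\le h\le K$. In time $2^{O(k^2\log k)}$ we can build an instance whose bundles are the rows of $A$, and a number $R$, with the following property. Revenue at least $R$ is possible if and only if $\sum_i s_i(h_i)=0$ for some $h_1,\dots,h_k$.

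We first deduce the lower bound. Under ETH, Subset Sum with $k^3$ numbers of $O(k^3)$ bits cannot be solved in time $2^{o(k^3)}$. This follows from the sparsification lemma [IPZ01] and the textbook reduction from 3-SAT. Split the numbers into $k$ equal groups, list the $K$ subset sums of each group, and subtract the target from the first list.

Suppose SMP on $\mathcal H$ has a polynomial algorithm. Apply the claim to each of the $2^{O(k^2)}$ critical matrices of the allowed sizes. Run the algorithm on each instance up to its time bound, and accept if it ever returns prices that earn at least $R$. By Lemma 5.2, one of these instances is on $\mathcal H$. So we decide Subset Sum in time $2^{O(k^2\log k)}$, a contradiction.

The difficulty in the claim is that consumers have no weights. Equally profitable prices for one bundle must be inversely proportional to the numbers of buyers, and these numbers cannot be too large. We obtain enough such prices from an integer with many divisors.

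*Proof of Claim 5.3.* For $i\le k$, *pair $i$* consists of the rows $j=2i-1$ and $j'=2i$. The other rows, including row $r$, are *spare*.

**Base prices.** Find $p^0\in\{1,\dots,k+1\}^{r-1}$ such that $y^0=Ap^0$ satisfies
$$\sigma_i:=\lambda_jy^0_j+\lambda_{j'}y^0_{j'}\ne0\qquad\text{for every pair }i.$$
Each $\sigma_i$ is a nonzero linear form in $p^0$, so it vanishes on at most a $1/(k+1)$ fraction of the choices. Exhaustive search therefore succeeds. The entries of $y^0$ are positive integers.

**Equally profitable prices.** Let $\Pi=2^{O(k^2\log k)}$ be the product of the first $3k^2$ primes. It has $K^3$ divisors, and $O(K\log\Pi)$ intervals of the form $[x,(1+1/K)x]$ cover them. So we can find divisors $d_1<\dots<d_K\le(1+1/K)d_1$.

For pair $i$, put $\mu_h=\lambda_jy_j^0d_h+\lambda_{j'}y^0_{j'}d_1$. The ratio $\mu_h/(\sigma_id_1)$ is within $2^{O(k\log k)}/K$ of $1$. Define
$$y_j(h)=\frac{y_j^0\sigma_id_h}{\mu_h},\qquad y_{j'}(h)=\frac{y_{j'}^0\sigma_id_1}{\mu_h},\qquad c_j(h)=\frac{|\mu_h|\Pi^2}{d_h},\qquad c_{j'}(h)=|\mu_h|.$$
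For every $h$ we have
$$\lambda_jy_j(h)+\lambda_{j'}y_{j'}(h)=\sigma_i.\tag{2}$$
In each of the two rows, the $c(h)$ are positive integers of size $2^{O(k^2\log k)}$, and $c(h)y(h)$ does not depend on $h$. The $y(h)$ are within $2^{O(k\log k)}/K$ of the row's entry of $y^0$. They are distinct, because the $\mu_h$ are distinct and (2) holds.

**Budgets.** Define $z_j(h)$ and $z_{j'}(h)$ by
$$c_j(h)z_j(h)+c_{j'}(h)z_{j'}(h)=0,\qquad\lambda_jz_j(h)+\lambda_{j'}z_{j'}(h)=s_i(h).\tag{3}$$
This system is nonsingular, since $c_j(h)/c_{j'}(h)\ge\Pi>|\lambda_j|$. All numbers defined so far are rationals of $O(k^3)$ bits.

Let $\delta=2^{-k^4}$ and $\eta=\delta^{k+2}$. For either row $j$ of pair $i$, put
$$B_j(h)=(1+\delta^i)y_j(h)+\eta z_j(h),\qquad R_j=(1+\delta^i)c_j(h)y_j(h).$$
The $B_j(h)$ are ordered like the $y_j(h)$, and hence oppositely to the $c_j(h)$. So we can give row $j$ consumers with budgets among the $B_j(h)$, such that exactly $c_j(h)$ of them can afford $B_j(h)$.

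A spare row $j<r$ gets one consumer with budget $y_j^0$. Row $r$ gets one consumer with budget $y_r^0-\sum_i\sigma_i\delta^i/\lambda_r$. For a spare row, $R_j$ is this budget. Let $R=\sum_jR_j$.

**Analysis.** Choose an index $h_j$ for every paired row, and let $b\in\mathbb Q^r$ consist of the chosen budgets and the spare budgets. From (2) and $\lambda\cdot y^0=0$ we get
$$\lambda\cdot b=\sum_{i=1}^k(1+\delta^i)\Delta_i+\eta\sum_{j\le2k}\lambda_jz_j(h_j),\tag{4}$$
where $\Delta_i=\lambda_{2i}\big(y_{2i}(h_{2i})-y_{2i}(h_{2i-1})\big)$. Call the choice *matched* if $h_{2i-1}=h_{2i}$ for all $i$, or equivalently if all $\Delta_i$ vanish.

For a matched choice, (3) shows that the bundle prices $b$ earn exactly $R$, and that $\lambda\cdot b=\eta\sum_is_i(h_{2i})$.

For any other choice, the first sum in (4) is a nonzero polynomial in $\delta$ of degree at most $k$. Its nonzero coefficients have absolute values between $2^{-O(k^3)}$ and $2^{O(k^3)}$, except that the constant term, a sum of $k$ rationals of $O(k^2\log k)$ bits, may be as small as $2^{-O(k^3\log k)}$. Since $\delta=2^{-k^4}$, the lowest nonzero term dominates the rest of (4), and $|\lambda\cdot b|\ge\delta^{k+1}$.

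Suppose the lists contain a zero sum. The corresponding matched choice has $b\in\lambda^\perp$, so $b=Ap$ for some $p$. Since $\|p-p^0\|_\infty\le r!\,\|b-y^0\|_\infty<1$, the prices $p$ are positive. They earn $R$.

Conversely, suppose $p$ earns at least $R$, and let $y=Ap$. No price for row $j$ earns more than $R_j+\theta$, where $\theta=\eta\,2^{O(k^3)}$. Thus every row earns at least $R_j-r\theta>0$. Let $b_j$ be the smallest budget in row $j$ that is at least $y_j$. Then $0\le b_j-y_j\le(r+1)\theta$.

As $\lambda\cdot y=0$, we obtain $|\lambda\cdot b|\le\eta\,2^{O(k^3)}<\delta^{k+1}$. So $b$ is matched and earns exactly $R$. The prices $y\le b$ have the same buyers and earn at least as much, so $y=b$. Hence $\lambda\cdot b=0$, and the lists contain a zero sum. ∎

### 5.2 Algorithm

Now let $A$ have one row per consumer. Repeated rows create only dependencies of size two, so $\kappa(A)\le\kappa:=\max(\kappa(\mathcal H),2)$. The next two lemmas supply the inputs of Theorem 3.1.

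**Lemma 5.4.** The circuits can be listed in time $N^{O(\kappa)}$.

*Proof.* Let $C$ be a circuit and $F=C\cap E$. The rows of $A[F,V\setminus C]$ are minimally dependent, so $|F|\le\kappa$. Some $|F|-1$ columns determine their dependency $\lambda$ up to scale. The set $C\cap V$ is the support of $\sum_{e\in F}\lambda_ea_e$. We try all choices of rows and columns, and test each resulting set. ∎

We use two published results. Geelen, Gerards and Whittle [GGW07] proved that binary matroids without the cycle matroid of a fixed planar graph as a minor have bounded branch-width. Oum and Seymour [OS06] showed that, for fixed $w$ and a matroid of branch-width at most $w$ given by a rank oracle, a branch decomposition of width $O(w)$ can be found in polynomial time. Branch-width is the least width of a decomposition, up to an additive one.

**Lemma 5.5.** For fixed $\kappa$, a decomposition of bounded width can be found in polynomial time.

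*Proof.* Let $\mathcal M$ be the matroid of the vectors $a_x$ modulo two. Suppose a circuit of $\mathcal M$ contains $r$ consumers. As in Lemma 5.4, we get an $r\times(r-1)$ submatrix of $A$ in which any $r-1$ rows are independent modulo two. They are then independent over $\mathbb Q$, so $r\le\kappa$.

We claim that $\mathcal M$ has no minor that is the cycle matroid of a doubled cycle of length $r=2\kappa+1$. Suppose such a minor arises by contracting an independent set $J$ and deleting other elements. Every zero-sum set $Z$ of the minor lifts to a unique zero-sum set $\hat Z$ of $\mathcal M$ with $Z\subseteq\hat Z\subseteq Z\cup J$. This lifting is linear and sends circuits to circuits. Since the products are independent, the linear map $Z\mapsto\hat Z\cap E$ is injective.

The images of the $r$ parallel pairs are thus linearly independent, so together they cover at least $r$ consumers. Pick one edge from each pair uniformly at random. This gives a circuit $Z$, which is a fixed circuit plus a random sum of parallel pairs. Each covered consumer lies in $\hat Z$ with probability $1/2$. So some circuit of $\mathcal M$ has at least $r/2>\kappa$ consumers, a contradiction.

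By [GGW07], $\mathcal M$ has a decomposition of width at most some $\omega=\omega(\kappa)$. Over any field,
$$\dim\Gamma(X)=\operatorname{rank}A[E\cap X,V\setminus X]+\operatorname{rank}A[E\setminus X,V\cap X].$$
A zero-one matrix of rank at most $\omega$ modulo two has at most $2^\omega$ distinct rows. The same decomposition therefore has width at most $2^{\omega+1}$ over $\mathbb Q$, and we apply [OS06]. ∎

This proves Theorem 5.1. We give one application. In the *tollbooth problem*, the products are the edges of a tree and the bundles are paths.

**Corollary 5.6.** For fixed $r$, the tollbooth problem is polynomial if every bundle has an end at one of $r$ given roots.

*Proof.* Removing a product contracts an edge, so the class is hereditary. The subtree spanned by the roots splits, at roots and branch vertices, into fewer than $2r$ segments. Let $\Lambda$ be the span of the segments.

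For a vertex $v$, let $b$ be the nearest vertex of this subtree, and let $y_v$ be the vector of the path from $b$ to $v$. If $b$ is inside a segment, let $x_b$ be the vector of the path to $b$ from a fixed end of that segment; otherwise put $x_b=0$. Every path from a root to $v$ lies in $\Lambda\pm x_b+y_v$. The segments and the nonzero $x_b$ and $y_v$ are linearly independent.

Group the terms of a minimal dependency by $b$. Each group sums to a vector of $\Lambda$, so minimality allows at most $2r$ groups. Split a group by $v$. Each part sums to a vector of $\Lambda+\mathbb Qx_b$, so there are at most $2r+1$ parts. A part has at most $r$ distinct paths. Hence $\kappa=O(r^3)$. ∎

## 6 Tightness of the algorithm

A graph with no path of $L$ edges has $N^{O(L)}$ paths. On such graphs, Lemma 4.3 gives the exponent $O(wL)$.

**Theorem 6.1.** Assume ETH. There is $c>0$ such that the following holds for all large $L$ and all $2\le w\le L$. No algorithm solves GVP in time $O(|I|^{cwL})$ on simple graphs of treewidth at most $w$ with no path of $L$ edges.

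### 6.1 Gadgets

Let $M$ be larger than all the other parameters of the construction. A *spring* from $u$ to $v$ with offset $d\ge0$ is a path $uxv$ with budgets $M$ and $M+d$. If both edges buy, their unused budgets differ by $p(v)-p(u)-d$. So the loss is at least $\min(|p(v)-p(u)-d|,M)$. Loss $|p(v)-p(u)-d|$ is attainable when $p(u)\le M$ and $p(v)\le M+d$.

Two parallel springs with offsets $0$ and $d$ form a *window*. Its least loss is $d$. For prices at most $M$, its relation is $0\le p(v)-p(u)\le d$.

**Lemma 6.2.** Let $0<s_1<\dots<s_r$, and let $q$ be a positive integer with $q(s_{j+1}-s_j)\ge s_r$ for all $j<r$. There is a simple series-parallel gadget with relation $p(u)+p(v)\in\{s_1,\dots,s_r\}$. It has $O((q+r)^2)$ edges, and its paths have length $O(1)$.

*Proof.* Put $W=q+r$ and $t=p(u)+p(v)$. For $K\ge s$, an *$(s,K)$-link* consists of a new vertex $a$, an edge $av$ of budget $K$, and $W$ springs from $u$ to $a$ with offset $K-s$.

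Let $x=p(a)-p(u)-(K-s)$. If $av$ does not buy, the link loses at least $K$. If it buys, then $x\le s-t$, and the link loses at least $W\min(|x|,M)+s-t-x$. So the loss is at least $s-t$ when $t\le s$, and at least $\min(W(t-s),K)$ when $t>s$. For $t\le M$, the choice $x=0$ attains loss $s-t$ in the first case and $K$ in the second.

For $j<r$, let $n_j=q+r-1-j$ and $K_j=n_j(s_{j+1}-s_j)\ge s_r$. Join $u$ and $v$ by one $(s_j,K_j)$-link for each $j<r$, and by $q$ copies of the $(s_r,s_r)$-link. Exactly $n_j$ links have a threshold above $s_j$, and $n_j<W$.

Link $j$ has least loss $K_j$ for $s_{j+1}\le t\le s_r$. Passing from $t=s_j$ to $t=s_{j+1}$ thus changes the least total loss by $K_j-n_j(s_{j+1}-s_j)=0$. Strictly between these two points, the loss exceeds the common value by at least
$$\min(W(t-s_j),K_j)-n_j(t-s_j)>0.$$
The loss is also larger for $t<s_1$ and for $t>s_r$. ∎

**Difference constraints:** A *variable* is a vertex with a pendant edge of budget $P$, which restricts its price to $[0,P]$. Let $d_1,\dots,d_r\in[-P,P]$. Join two variables $u,v$ to a new vertex by Lemma 6.2, using the values $10jP$ at $u$, the values $10jP+d_j$ at $v$, and $q=2r$. Both gadgets must select the same index $j$. So, with $O(r^2)$ edges, we impose exactly the constraint
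$$p(v)-p(u)\in\{d_1,\dots,d_r\}.$$

### 6.2 The reduction

*Proof of Theorem 6.1.* Under ETH there is $\varepsilon>0$ such that, for all large $k$, $k$-Clique on $\nu$ vertices has no $O(\nu^{\varepsilon k})$ algorithm. This follows by splitting a 3-coloring instance into $k$ equal groups; see [CHKX06]. Let $F$ be a simple graph on $\{0,\dots,\nu-1\}$ with at least one edge, and let $k=g\ell$ with $g\le\ell$. Put $Q=2\nu^\ell$ and $P=\nu^2Q$.

A *writer* is a path of $\ell$ difference constraints. Its first variable is fixed at zero by a pendant path with budgets $1,2,1$. Step $t$, for $0\le t<\ell$, adds $x\nu^t$ for some $x\in V(F)$. Create $g$ *hubs* $h_1,\dots,h_g$, each at the end of its own writer. Then $p(h_i)=\sum_tx_{i,t}\nu^t$, and the $k$ digits name $k$ vertices of $F$.

For every two distinct positions $(i,t)$ and $(i',t')$, add variables $a,a',b$ as follows.

- Place $a$ at the end of a new writer whose step $t$ adds $x(\nu^t+Q)$ instead. Require $p(a)-p(h_i)\in\{xQ:x\in V(F)\}$. Reducing modulo $Q$ shows that this writer uses the digits of $h_i$, so $p(a)=p(h_i)+x_{i,t}Q$.
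- In the same way, with $\nu Q$ in place of $Q$, force $p(a')=p(h_{i'})+x_{i',t'}\nu Q$.
- Require $p(b)-p(a)\in\{(x'\nu-x)Q+\nu^\ell:xx'\in E(F)\}$, and add the window $0\le p(b)-p(a')\le Q$.

If the last difference constraint selects $(x,x')$, then
$$p(b)-p(a')=\big((x'\nu-x)-(x_{i',t'}\nu-x_{i,t})\big)Q+\big(p(h_i)-p(h_{i'})+\nu^\ell\big).$$
The last bracket lies strictly between $0$ and $Q$. So the window holds exactly when $(x,x')=(x_{i,t},x_{i',t'})$. All these prices then lie in $[0,P]$. Thus the relations can be satisfied if and only if $F$ has a $k$-clique.

In the graph of variables and constraints, deleting the hubs leaves paths of length $O(\ell)$. A path between two hubs with no other hub on it has four edges. So this graph has treewidth at most $g+1$ and paths of length $O(\ell)$. Substituting the gadgets gives a simple graph of treewidth at most $g+1$ whose paths have at most $C\ell$ edges, for an absolute constant $C$. For fixed $k$, the input length is $O(\nu^5)$.

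Finally, take $\ell=\lfloor(L-1)/C\rfloor$ and $g=\min(w-1,\ell)$. Then $k=\Omega(wL)$, and a small enough $c$ gives the theorem. ∎

## 7 Open Problems

For graphs with no $D_t$ minor, our exponent is $O(t^5)$, while Theorem 6.1 gives $\Omega(t^2)$ under ETH. We do not know the right order. For hypergraphs, the exponent passes through the matroid grid theorem, and it would be interesting to bound it by a polynomial in $\kappa$. Theorem 5.1 allows many consumers per bundle. Trees show that more classes become easy when each bundle has only one consumer, and we leave that classification open.
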